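# Short Records, Shared Poles, and the Blind Separation of Sums of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many time samples are needed to identify a generic mixture, observed by $K$ sensors, of sources that are sums of exponentials with common poles. For every pattern of pole sharing, the minimal record length lies between an explicit density $\tau$ and $\tau+(K^2+1)/2$, whatever the numbers of sources and poles. If no source contains more than a small fraction of the poles, depending only on $K$, the minimal length is $\lceil p/K\rceil$ or $\lceil p/K\rceil+1$, where $p$ is the dimension of the model. Uniqueness is global and holds among all models with no more parameters, including those with incomparable rank profiles. The existing guarantee for underdetermined mixtures with common poles requires two samples per pole. Our results allow the sources to be separated from far fewer samples than there are poles.

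**Key words.** blind source separation, sums of exponentials, block-term decompositions, generic identifiability

**AMS subject classifications.** 15A69, 15A23, 14N07, 94A12

## 1. Introduction

This paper concerns the recovery of $R$ sources from $T$ samples of $K\geqslant2$ linear mixtures,

$$\boldsymbol y(t)=\sum_{r=1}^R \boldsymbol m_r s_r(t),\qquad s_r(t)=\sum_{n=1}^N \xi_{rn}z_n^t,\qquad 0\leqslant t<T. \tag{1.1}$$

The mixing matrix $M=[\boldsymbol m_1\ \cdots\ \boldsymbol m_R]\in\mathbb C^{K\times R}$, the poles $z_n$, and the sparse matrix $\Xi=(\xi_{rn})$ are all unknown. Source $r$ contains $L_r$ poles, and a pole may belong to several sources. Arranging the observations into Hankel matrices turns (1.1) into an $(L_r,L_r,1)$-decomposition of a third-order tensor [4].

Govindarajan, Epperly, and De Lathauwer [8] showed that the sources can be recovered even when they share poles and outnumber the sensors. Their argument has two steps. A canonical polyadic decomposition (CPD) of the Hankel tensor gives the poles and the amplitude matrix $C=M\Xi$. Sparse component analysis (SCA) then gives $M$ and $\Xi$. For the first step they assume $T\geqslant 2N$.

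No argument of this shape can go below $T=N+N/K$. Its first step treats $C$ as unstructured, and so must find $(K+1)N$ unknowns from $KT$ numbers. Yet the model (1.1) has only

$$p_0:=N+\sum_{r=1}^R L_r+R(K-1) \tag{1.2}$$

parameters once the scaling of the sources is removed. One may therefore hope that about $p_0/K$ samples suffice. This cannot always be true, since source $r$ alone needs $2L_r$ samples however many sensors observe it. The question is how the required duration depends on the number of sensors and on the way the poles are shared.

### 1.1. Contributions

We answer this question for generic parameters and every sharing pattern. For a subspace $W\subseteq\mathbb C^K$, let $\ell(W)$ count the independent perturbations of the model whose effect on the observations stays in $W$. A record of length $T$ has only $T\dim W$ numbers with which to detect them. Hence $T$ must be at least

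$$\tau=\max_{W\neq0}\frac{\ell(W)}{\dim W}.$$

We prove that this is essentially the only obstruction. Let $T^*$ be the least record length that determines the poles and amplitudes among all models of no larger dimension (Definition 3.1). Our main results are the following.

1. For every pattern, $\tau\leqslant T^*\leqslant\tau+(K^2+1)/2$ (Theorem 3.2).
2. If $N\geqslant 2K^2\max_rL_r+2K^5$, then $T^*$ is $\lceil p/K\rceil$ or $\lceil p/K\rceil+1$, where $p\leqslant p_0$ is the dimension of the model (Theorem 3.3).
3. There are closed formulas for $T^*$, accurate to one sample at all problem sizes, in two cases: no pole is shared, or $K\geqslant R$ and each source has a pole of its own (Theorem 3.4).
4. If each source has two poles of its own and no pole belongs to $K$ or more sources, then $T^*$ samples determine the sources and the mixing matrix (Theorem 3.5).

The table lists three cases to which the last statement applies.

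| Pattern | $K$ | $R$ | $N$ | $2N$ | $\lceil N+N/K\rceil$ | Sufficient here |
|---|---|---|---|---|---|---|
| Example B.1 | 4 | 5 | 10 | 20 | 13 | 11 |
| Example B.2 | 4 | 8 | 72 | 144 | 90 | 57 |
| No sharing, $L_r=10$ | 8 | 12 | 120 | 240 | 135 | 42 |

The conditions in [8] are deterministic and can be applied to a given instance. Ours are generic, and they do not come with an algorithm.

### 1.2. Related work

Apart from [4, 8], the closest result is that of Domanov and De Lathauwer [6, Theorem 5]. It shows that $R+2L$ samples generically suffice for sources with $L$ unshared poles each, provided that $M$ has full column rank. Theorem 3.4 gives the same number in that case. The generic uniqueness results for $(L_r,L_r,1)$-decompositions in [7] concern unstructured factors. Almost-sure identifiability with unstructured amplitudes goes back to Wax and Ziskind [12]. We know of no earlier sharp record length for underdetermined mixtures of sources with several poles each.

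Our proof reduces to an interpolation problem for vector polynomials. When the constraints act separately at each node and involve no derivatives, an asymptotic threshold for such problems was obtained by Levi, Mosheiff, and Shagrithaya [10] in their work on random Reed–Solomon codes. The split case of Lemma 2.6 is an elementary relative of the slope-gap theorem of Landesman and Litt [9, Theorem 1.3.4], which builds on work of Biswas, Heu, and Hurtubise. The new difficulty here is that the unknown mixing matrix couples all the nodes.

We also borrow three ideas from the theory of secant varieties. A sequence of generic spaces that stops growing tends to be independent of the parameters [1]. Linear dependencies at a generic point can be differentiated [3]. Local identifiability with a little room to spare often implies global identifiability [2]. Since shared poles prevent (1.1) from being a sum of independently parametrized terms, we prove the statements we need directly.

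### 1.3. Outline

Section 2 establishes sampling thresholds for exponential sums with a general algebraic constraint on the amplitudes. Section 3 applies them to blind source separation (BSS), and section 4 concludes. The appendices contain three supporting lemmas and two examples.

**Notation.** We write $E=\mathbb C^K$ and $\boldsymbol a\cdot\boldsymbol b=\boldsymbol a^\top\boldsymbol b$, and $W^\perp$ is the annihilator of $W$ for this pairing. We identify $\mathbb C^{K\times N}$ with $E^N$, so that $W^N$ consists of the matrices with all columns in $W$. The $n$th column of $\Delta$ is $\Delta_n$, and $\Delta_J$ is $\Delta$ with the columns outside $J$ set to zero. The matrices supported on $J$ form the space $E^J$.

A property is *generic* if it holds on a nonempty Zariski-open set. If a property of points of $\mathbb C^k$ is expressed by quantifiers and polynomial equations over $\mathbb Q$, it is generic as soon as it holds at points whose coordinates are algebraically independent over $\mathbb Q$.

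## 2. Sampling thresholds for structured exponential sums

In this section we use only one feature of the factorization $C=M\Xi$: the set of such matrices is preserved by rescaling columns.

### 2.1. Amplitude models

**Definition 2.1** (amplitude model). *An amplitude model is an irreducible algebraic variety $\mathscr X\subseteq E^N$ that is preserved by right multiplication with diagonal matrices, and on which no column vanishes identically. Its parameter space is $\Theta=\mathbb C^N\times\mathscr X$, of dimension $p=N+\dim\mathscr X$. Its sampling map is*

$$Y_T(\boldsymbol z,C)=\Big(\sum_{n=1}^N\boldsymbol c_nz_n^t\Big)_{0\leqslant t<T}.$$

*The local threshold $T_{\rm loc}$ is the least $T$ for which the Jacobian of $Y_T$ generically has rank $p$.*

**Definition 2.2** (load and density). *Let $\mathscr V\subseteq E^N$ be the tangent space to $\mathscr X$ at a generic point $C$. The load of a subspace $W\subseteq E$ and the density of the model are*

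$$\ell(W)=\dim(\mathscr V\cap W^N)+\#\{n:\boldsymbol c_n\in W\},\qquad \tau=\max_{W\neq0}\frac{\ell(W)}{\dim W}.$$

The maximizing subspace may depend on $C$, but the value $\tau$ is generically constant.

### 2.2. From local to global uniqueness

One sample beyond the local threshold excludes all competing models of no larger dimension.

**Lemma 2.3.** *Let $\mathscr X$ and $\mathscr X'$ be amplitude models, possibly with different numbers of poles, such that $p'\leqslant p+j$ for an integer $j\geqslant0$. Let $T\geqslant T_{\rm loc}+1+j$, where $T_{\rm loc}$ refers to $\mathscr X$. For generic $\theta\in\Theta$, every $\theta'\in\Theta'$ with $Y_T(\theta')=Y_T(\theta)$ satisfies $Y_t(\theta')=Y_t(\theta)$ for all $t$.*

*Proof.* Let $\Gamma_t=\{(\theta,\theta'):Y_t(\theta)=Y_t(\theta')\}$. Call an irreducible component of $\Gamma_t$ *spurious* if it projects densely to $\Theta$ and is not contained in every $\Gamma_k$. It suffices to show that $\Gamma_T$ has no spurious component.

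A spurious component has dimension at least $p$. If $t\geqslant T_{\rm loc}$, it has dimension at most $p'$. Indeed, it contains a pair $(\theta,\theta')$ in which $\theta$ is isolated in its fiber under $Y_t$. Its projection to $\Theta'$ therefore has a fiber with an isolated point.

We claim that, for $t\geqslant1$, a spurious component $Z$ of $\Gamma_{t+1}$ is never a component of $\Gamma_t$. For $s\in\mathbb C$, let $g_s$ act on both parameter spaces by

$$g_s(\boldsymbol z,C)=\big(\boldsymbol z,\ C\operatorname{diag}(1-sz_n)\big).$$

This replaces $\boldsymbol y(k)$ by $\boldsymbol y(k)-s\boldsymbol y(k+1)$, so $g_sZ\subseteq\Gamma_t$. The closure of $\bigcup_sg_sZ$ is irreducible and contains $g_0Z=Z$. If $Z$ were a component of $\Gamma_t$, we would thus have $g_1Z\subseteq Z$. But for $k\geqslant1$, a pair that lies in $\Gamma_k$ together with its image under $g_1$ lies in $\Gamma_{k+1}$. By induction $Z$ would lie in every $\Gamma_k$. This proves the claim.

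Each spurious component of $\Gamma_{t+1}$ is therefore properly contained in a component of $\Gamma_t$, which is also spurious. A spurious component of $\Gamma_T$ would then have dimension at most $p'-j-1<p$, which is impossible. ∎

### 2.3. The linearized problem

It remains to find $T_{\rm loc}$. We shall need to delete poles, pass to quotients of $E$, and add second derivatives, so we work with a class of linear problems that allows these operations.

**Definition 2.4** (configuration). *A configuration consists of a subspace $\mathscr V\subseteq E^N$, vectors $\boldsymbol c_n\in E$, and orders $e_n\in\{0,1,2\}$. Whenever $e_n>0$, we require that $\boldsymbol c_n\neq0$ and that $\mathscr V$ contain the matrix with $\boldsymbol c_n$ in column $n$ and zeros elsewhere. We set*

$$\ell(W)=\dim(\mathscr V\cap W^N)+\sum_{n:\,\boldsymbol c_n\in W}e_n,\qquad p=\ell(E).$$

*The configuration is split if $\mathscr V=U_1\times\cdots\times U_N$ for subspaces $U_n\subseteq E$.*

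Let $\phi=(\Delta,a)$, where $\Delta\in\mathscr V$ and $a=(a_{nj})_{1\leqslant j\leqslant e_n}$ is a family of scalars. These pairs form a space of dimension $p$. For a vector polynomial $\boldsymbol f\in E[x]$ of degree less than $t$, define

$$\langle\boldsymbol f,\phi\rangle=\sum_{n=1}^Nd_n\Big(\boldsymbol f(z_n)\cdot\Delta_n+\sum_{j=1}^{e_n}a_{nj}\,\boldsymbol f^{(j)}(z_n)\cdot\boldsymbol c_n\Big). \tag{2.1}$$

Let $\Lambda_t$ and $\Phi_t$ be the left and right kernels of this bilinear form. Their dimensions for generic $(\boldsymbol z,\boldsymbol d)$ are denoted by $\lambda_t$ and $\delta_t$, and satisfy

$$Kt-\lambda_t=p-\delta_t. \tag{2.2}$$

Explicitly, $\boldsymbol f\in\Lambda_t$ if and only if $\deg\boldsymbol f<t$ and

$$\sum_nd_n\,\boldsymbol f(z_n)\cdot\Delta_n=0\ \text{ for all }\Delta\in\mathscr V,\qquad (x-z_n)^{e_n+1}\ \text{ divides }\ \boldsymbol c_n\cdot\boldsymbol f\ \text{ whenever }e_n>0. \tag{2.3}$$

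These are $p$ linear conditions, and $\delta_t=0$ means that they are independent. By Hermite interpolation, $\delta_t=0$ for $t\geqslant3N$.

A generic point $C$ of an amplitude model gives a configuration with all $e_n=1$. The required matrices lie in $\mathscr V$ because columns can be rescaled. For this configuration, (2.1) is the Jacobian of $Y_t$ at $(\boldsymbol z,C\operatorname{diag}(\boldsymbol d))$. Hence $T_{\rm loc}$ is the least $t$ with $\delta_t=0$.

In the next three lemmas we work over the field $\mathbb F=\mathbb C(\boldsymbol z,\boldsymbol d)$. Let $\Omega_t\subseteq\mathbb F(x)^K$ be the span of $\Lambda_t$ over $\mathbb F(x)$, and let $\rho_t$ be its dimension. Thus $0=\Omega_0\subseteq\Omega_1\subseteq\cdots$. We call $\Omega_t$ *constant* if it is spanned by $W^\perp$ for some subspace $W\subseteq E$.

**Lemma 2.5.** *We have $\lambda_t=\sum_{s\leqslant t}\rho_s$ and $\delta_t=\sum_{s>t}(K-\rho_s)$.*

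*Proof.* For all but finitely many $u\in\mathbb C$, evaluation at $u$ has rank $\rho_t$ on $\Lambda_t$. By (2.3), a polynomial $(x-u)\boldsymbol g$ belongs to $\Lambda_t$ exactly when $\boldsymbol g$ belongs to the space $\Lambda_{t-1}$ formed with the weights $d_n(z_n-u)$. The substitution $d_n\mapsto d_n(z_n-u)$ is an automorphism of $\mathbb F$, so this space has dimension $\lambda_{t-1}$. Thus $\lambda_t-\lambda_{t-1}=\rho_t$. By (2.2), $\delta_{t-1}-\delta_t=K-\rho_t$, and $\delta_t$ vanishes for large $t$. ∎

The next lemma is the main step. Put

$$b=\begin{cases}1&\text{if the configuration is split,}\\ K+\max_ne_n&\text{otherwise.}\end{cases}$$

**Lemma 2.6.** *A space that occurs more than $b$ times in the sequence $(\Omega_t)$ is constant.*

*Proof.* Let $\Omega$ be such a space. We first show that its reduced echelon basis involves none of the variables $z_n,d_n$.

Suppose that the configuration is not split, and fix $n$. Delete the $n$th pole by replacing $\mathscr V$ with $\{\Delta\in\mathscr V:\Delta_n=0\}$ and $e_n$ with $0$. We mark the objects of this new configuration with a tilde. At most $K+e_n$ conditions have been removed, so $\Lambda_t\subseteq\tilde\Lambda_t$ with codimension at most $K+e_n$. Lemma 2.5, applied to both configurations, gives

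$$\sum_{s\leqslant t}(\tilde\rho_s-\rho_s)\leqslant K+e_n\leqslant b\qquad\text{for all }t.$$

Since $\Omega_s\subseteq\tilde\Omega_s$, these two spaces differ for at most $b$ values of $s$. Hence $\Omega=\tilde\Omega_s$ for some $s$. The equations of $\tilde\Lambda_s$ do not involve $z_n$ or $d_n$, and so neither does the reduced echelon basis of $\Omega$. This holds for every $n$.

Suppose now that the configuration is split, so that $\Omega=\Omega_t=\Omega_{t+1}$ for some $t$. The first condition in (2.3) then says that $x-z_k$ divides $\boldsymbol u\cdot\boldsymbol f$ for all $k$ and all $\boldsymbol u\in U_k$. In particular, $\boldsymbol d$ plays no role. Differentiation with respect to $z_n$ preserves the divisibility conditions at the other nodes, and lowers the order of vanishing at $z_n$ by at most one. Therefore

$$\boldsymbol f\in\Lambda_t\quad\Longrightarrow\quad(x-z_n)\,\partial\boldsymbol f/\partial z_n\in\Lambda_{t+1}.$$

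It follows that $\Omega$ is closed under $\partial/\partial z_n$. The derivative of a reduced echelon basis vector lies in $\Omega$ and vanishes in all pivot positions, so it is zero.

In both cases the reduced echelon basis has entries in $\mathbb C(x)$. Finally, the conditions (2.3) are preserved when $x,z_1,\dots,z_N$ are all translated by the same constant. The entries of the basis are thus translation-invariant rational functions of $x$, and hence constants. ∎

**Lemma 2.7.** *If $\Omega_t$ is spanned by $W^\perp$, then $\ell(W)=t\dim W+\delta_t$. Equivalently, $p-\ell(W)=t\operatorname{codim}W-\lambda_t$.*

*Proof.* The two identities are equivalent by (2.2), and the second is trivial for $W=E$. Let $k=\operatorname{codim}W\geqslant1$. Form a configuration on $E/W$ by projecting $\mathscr V$ and the $\boldsymbol c_n$, and by setting $e_n=0$ whenever $\boldsymbol c_n\in W$. Its total load is $\bar p=p-\ell(W)$.

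Identify the dual of $E/W$ with $W^\perp$. Then $\bar\Lambda_s$ consists of the members of $\Lambda_s$ with values in $W^\perp$, so $\bar\Lambda_t=\Lambda_t$. Consequently $\bar\rho_s=k$ for all $s\geqslant t$. Lemma 2.5, whose proof is valid in any dimension, gives $\bar\delta_t=0$. Equation (2.2) for the quotient now reads $kt-\lambda_t=p-\ell(W)$. ∎

### 2.4. The threshold result

**Theorem 2.8.** *The following holds for every configuration and every $T\geqslant0$.*

*(i) If $\delta_T>0$, then some subspace $W$ of dimension $w\geqslant1$ satisfies $\ell(W)\geqslant w(T+1)-b\binom w2$.*

*(ii) If $\lambda_T>0$, then some subspace $W$ of codimension $k\geqslant1$ satisfies $p-\ell(W)\leqslant k(T-1)+b\binom k2$.*

*Proof.* (i) By Lemma 2.5, $\rho_{T+1}<K$. Let $t\leqslant T+1$ be the largest index for which $\Omega_t$ is constant. It exists because $\Omega_0=0$. The corresponding subspace $W$ has dimension $w=K-\rho_t\geqslant1$.

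For $t<s\leqslant T+1$, the space $\Omega_s$ is not constant, so $1\leqslant K-\rho_s\leqslant w-1$. By Lemma 2.6, each of these values occurs at most $b$ times. Lemmas 2.7 and 2.5 give

$$\ell(W)=wt+\delta_t\geqslant wt+\sum_{s=t+1}^{T+1}(K-\rho_s)\geqslant w(T+1)-b\,(1+\cdots+(w-1)).$$

(ii) Here $\rho_T\geqslant1$. Let $t\geqslant T$ be the least index for which $\Omega_t$ is constant. It exists because $\rho_s=K$ for large $s$. The corresponding subspace $W$ has codimension $k=\rho_t\geqslant1$. For $T\leqslant s<t$ we have $1\leqslant\rho_s\leqslant k-1$, and each value occurs at most $b$ times. Hence

$$p-\ell(W)=kt-\lambda_t\leqslant kt-\sum_{s=T}^t\rho_s\leqslant k(T-1)+b\,(1+\cdots+(k-1)).\qquad∎$$

**Corollary 2.9.** *Every amplitude model satisfies $\tau\leqslant T_{\rm loc}\leqslant\tau+(K^2-1)/2$.*

*Proof.* The Jacobian of $Y_T$ maps a space of dimension $\ell(W)$ into $W^T$, which gives the lower bound. For the upper bound, apply Theorem 2.8(i) with $T=T_{\rm loc}-1$ and $b\leqslant K+1$. ∎

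### 2.5. Conditions for an exact threshold

The additive term disappears when all proper subspaces are lightly loaded. The idea is to consider the poles moved by the perturbations in $\Phi_T$. If there are few, we can freeze the others and contradict Theorem 2.8(i). If there are many, each of them forces an extra condition on $\Lambda_T$, and we contradict Theorem 2.8(ii).

**Theorem 2.10.** *Consider a configuration with all $e_n=1$, and let $T=\lceil p/K\rceil$. Put $\beta=\binom K2$ if the configuration is split and $\beta=(K+2)\binom K2$ otherwise. Suppose that:*

*(1) $\ell(W)\leqslant (p/K)\dim W-\beta$ for every subspace $0\neq W\neq E$;*

*(2) for some set $J$ with $\#J\geqslant2\beta$, the space $\mathscr V$ is the direct sum of a product $\prod_{n\in J}U_n\subseteq E^J$ and a space of matrices supported outside $J$;*

*(3) the vectors $\boldsymbol c_n\in U_n$ with $n\in J$ and $U_n\neq E$ are generic, in the sense that no other choice of them lowers $\delta_T$.*

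*Then $\delta_T=0$.*

*Proof.* Suppose that $\delta_T>0$. Since $KT\geqslant p$, also $\lambda_T>0$. Fix a point $(\boldsymbol z,\boldsymbol d)$ that is generic for each of the finitely many configurations obtained by changing the orders $e_n$. Write $a_n=a_{n1}$, and let $J'$ consist of those $n\in J$ for which some $(\Delta,a)\in\Phi_T$ has $a_n\neq0$. We claim that

$$\boldsymbol f''(z_n)\cdot\boldsymbol c_n=0\qquad\text{for all }\boldsymbol f\in\Lambda_T,\ n\in J'. \tag{2.4}$$

The rank of (2.1) is locally constant in $\boldsymbol z$, $\boldsymbol d$, and the vectors in (3). Any $\phi\in\Phi_T$ therefore extends to a holomorphic family of right kernel vectors. Differentiating the identity $\langle\boldsymbol f,\phi\rangle=0$ along this family shows that the derivative of the form with respect to any of these parameters vanishes on $\Lambda_T\times\Phi_T$. Take $\phi=(\Delta,a)\in\Phi_T$ with $a_n\neq0$. The derivatives with respect to $d_k$ and $z_n$ give

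$$\boldsymbol f(z_k)\cdot\Delta_k=0\ \text{ for all }k,\qquad \boldsymbol f'(z_n)\cdot\Delta_n+a_n\boldsymbol f''(z_n)\cdot\boldsymbol c_n=0, \tag{2.5}$$

where we used $\boldsymbol f'(z_k)\cdot\boldsymbol c_k=0$. There are now two cases.

(i) If $U_n\neq E$, the derivative with respect to $\boldsymbol c_n$ shows that $\boldsymbol f'(z_n)\in U_n^\perp$. Since $\Delta_n\in U_n$, (2.5) gives (2.4).

(ii) If $U_n=E$, then $\boldsymbol f(z_n)=0$, so $\boldsymbol g=\boldsymbol f/(x-z_n)$ is a polynomial and $\langle\boldsymbol g,\phi\rangle=0$. For $k\neq n$, the $k$th term of this pairing vanishes, by (2.5) and because $\boldsymbol c_k\cdot\boldsymbol g$ has a double zero at $z_k$. The $n$th term gives

$$\boldsymbol f'(z_n)\cdot\Delta_n+\tfrac12a_n\boldsymbol f''(z_n)\cdot\boldsymbol c_n=0.$$

Subtracting this from the second equation in (2.5) gives (2.4).

We now modify the configuration in two ways. In both, $b\binom K2\leqslant\beta$.

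First set $e_n=0$ for $n\in J\setminus J'$. The right kernel remains nonzero, and the new load satisfies $\ell^-\leqslant\ell$. Theorem 2.8(i) gives a subspace $W\neq0$ with $\ell^-(W)>(p/K)\dim W-\beta$. By (1), $W=E$. Therefore $\#(J\setminus J')<\beta$.

Next return to the original configuration and set $e_n=2$ for $n\in J'$. By (2.4), the left kernel remains nonzero. Writing $\ell^+$ for the new load, Theorem 2.8(ii) gives a subspace $W$ of codimension $k\geqslant1$ with

$$p-\ell(W)\leqslant p+\#J'-\ell^+(W)<kp/K+\beta.$$

By (1), $W=0$. Therefore $\#J'<\beta$. Together, the two bounds contradict $\#J\geqslant2\beta$. ∎

## 3. Consequences for the blind source separation problem

### 3.1. Problem formulation

A *pattern* is a matrix $X\in\{0,1\}^{R\times N}$ with no zero row or column. An *instance* of $X$ is a triple $(M,\Xi,\boldsymbol z)$ in which $\Xi$ vanishes wherever $X$ does. The row sums of $X$ are the numbers $L_r$, and we put $L=\max_rL_r$. Let $S_n$ be the set of sources that contain pole $n$, and let $U_n=\operatorname{span}\{\boldsymbol m_r:r\in S_n\}$. A pole is *private* if $\#S_n=1$.

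The closure of the set of products $M\Xi$ is an amplitude model. Its tangent space at a generic point is

$$\mathscr V=\{\dot M\,\Xi:\dot M\in\mathbb C^{K\times R}\}+U_1\times\cdots\times U_N. \tag{3.1}$$

This defines $p=p(X)$, $\ell$, $\tau$, and $T_{\rm loc}$ for every pattern. We have $p\leqslant p_0$, with $p_0=p_0(X)$ as in (1.2). Equality is necessary for the sources to be generically recoverable from any record.

**Definition 3.1** (minimal record length). *The minimal record length $T^*$ of a pattern $X$ is the least $T$ with the following property. For a generic instance of $X$, every instance of every pattern $X'$ with $p(X')\leqslant p(X)$ that reproduces $\boldsymbol y(0),\dots,\boldsymbol y(T-1)$ reproduces $\boldsymbol y(t)$ for all $t$.*

The competing instance need not be generic. It may have different numbers of sources and poles, and a different rank profile. Since distinct exponentials are linearly independent, the full signal determines the poles and $C=M\Xi$.

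### 3.2. Recoverability from short records

**Theorem 3.2.** *For every pattern, $T^*\in\{T_{\rm loc},T_{\rm loc}+1\}$ and*

$$\tau\leqslant T^*\leqslant\tau+\frac{K^2+1}2.$$

*If every source has a private pole, the upper bound improves to $\tau+(K+1)/2$. For $T<T_{\rm loc}$, a generic instance shares its first $T$ samples with a continuum of different mixtures of the same pattern.*

**Theorem 3.3.** *We have $T_{\rm loc}=\lceil p/K\rceil$ under either of the following assumptions:*

*(I) $\ell(W)\leqslant(p/K)\dim W-2K^4$ for all $0\neq W\neq E$;*

*(II) every source has a private pole, $N\geqslant K(K-1)$, and $\ell(W)\leqslant(p/K)\dim W-\binom K2$ for all $0\neq W\neq E$.*

*Assumption (I) holds for every pattern with $N\geqslant2K^2L+2K^5$. Assumption (II) holds whenever every source has a private pole and $N\geqslant2K^2L+K^3/2$.*

**Theorem 3.4.** *(i) If no pole is shared, then*

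$$T_{\rm loc}=R+\max\Big\{2L-1,\ \Big\lceil\frac{2N-R}K\Big\rceil\Big\}.$$

*(ii) Suppose that $K\geqslant R$ and that every source has a private pole. For a set $I$ of sources, let $N_I=\#\{n:S_n\subseteq I\}$. Then*

$$T_{\rm loc}=R-1+\max_{I\neq\varnothing}\Big\lceil\frac{N_I+\sum_{r\in I}L_r}{\#I}\Big\rceil.$$

Against competitors of no larger dimension, these theorems reduce recovery from a short record to uniqueness of the factorization $C=M\Xi$. They can thus be combined with any SCA result, such as the one behind [8, Theorem 2.18]. The following statement is self-contained. Its assumption of two private poles comes from [8, Remark 3.5].

**Theorem 3.5.** *Suppose that every source has two private poles and that $\#S_n\leqslant K-1$ for all $n$. Then $p=p_0$. For a generic instance and $T\geqslant T^*$, every instance of a pattern $X'$ with $p_0(X')\leqslant p_0(X)$ that reproduces the $T$ samples has the same sources and mixing matrix, up to permutation and scaling.*

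Let us interpret these results before proving them. Suppose that a pole belongs to $\bar m$ sources on average and that Theorems 3.3 and 3.5 both apply. The required duration is then within two samples of

$$\frac{(\bar m+1)N}K+R\Big(1-\frac1K\Big).$$

The part that grows with the number of poles is inversely proportional to the number of sensors. In contrast, a method that first computes an unstructured $C$ needs more than $N$ samples for any number of sensors.

*Remark 3.6.* The results also apply to rational sources $\sum_n\xi_{rn}/(x-z_n)$ sampled at any $T$ distinct points $x_t$, as in the Löwner framework [5]. Put $\pi(z)=\prod_t(x_t-z)$. The functions $1/(x_t-z)$ span the same space as the functions $z^t/\pi(z)$ with $0\leqslant t<T$. The samples are thus equivalent to $Y_T(\boldsymbol z,C\operatorname{diag}(1/\pi(z_n)))$, and this rescaling preserves every pattern.

### 3.3. Proofs of the recoverability results

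*Proof of Theorem 3.2.* Only finitely many amplitude models arise from patterns with $p(X')\leqslant p$. Indeed, such a pattern has at most $p$ columns, and repeating a row more than $K$ times does not enlarge the model. Lemma 2.3 with $j=0$ therefore gives $T^*\leqslant T_{\rm loc}+1$.

If $T<T_{\rm loc}$, the fiber of $Y_T$ through a generic point has positive dimension there. Nearby points of the fiber come from instances of $X$, because the products $M\Xi$ contain an open subset of their closure. They give different signals, because the poles are distinct and the $\boldsymbol c_n$ are nonzero. Thus $T^*\geqslant T_{\rm loc}$, and Corollary 2.9 gives the general bounds.

If every source has a private pole, Lemma A.2 provides a split configuration with the same loads. By Lemma A.1, it has $\delta_T>0$ for $T=T_{\rm loc}-1$. Theorem 2.8(i) with $b=1$ gives $T_{\rm loc}\leqslant\tau+(K-1)/2$. ∎

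*Proof of Theorem 3.3.* Clearly $T_{\rm loc}\geqslant\lceil p/K\rceil$. Under (II), apply Theorem 2.10 to the split configuration of Lemma A.2, with $J=\{1,\dots,N\}$. Its space does not depend on $\Xi$, so condition (3) holds for generic $\Xi$. Lemma A.1 then gives the result.

Assume (I). Put $\beta=(K+2)\binom K2$ and $h=2\beta$, so that $(K+1)h\leqslant2K^4$. Applying (I) to a line gives $p/K\geqslant2K^4$. A hyperplane has load at least $\dim\mathscr V-N=p-2N$, so (I) also gives $2N\geqslant p/K+2K^4$. Hence $N\geqslant(K+1)h$. We choose a set $J$ of $h$ poles and a degeneration $\mathscr V^\circ$ of $\mathscr V$, using the notation (A.1).

(i) If $\operatorname{rank}\Xi\geqslant h$, let $J$ index $h$ independent columns of $\Xi$. By (3.1), $\mathscr V$ projects onto $E^J$. We take

$$\mathscr V^\circ=\mathscr V[J]=E^J\oplus\{\Delta\in\mathscr V:\Delta_J=0\}.$$

Condition (3) of Theorem 2.10 is vacuous here.

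(ii) If $\operatorname{rank}\Xi<h$, then $\mathscr V/\prod_nU_n$ is a subspace of $\prod_n(E/U_n)$ of dimension less than $Kh$. It therefore projects injectively to some set of fewer than $Kh$ columns. Choose $J$ disjoint from this set. Any member of $\mathscr V$ supported on $J$ then lies in $\prod_nU_n$. We take

$$\mathscr V^\circ=\mathscr V[J^c]=\{\Delta_{J^c}:\Delta\in\mathscr V\}\oplus\prod_{n\in J}U_n.$$

This space does not depend on the columns of $\Xi$ in $J$. Varying those columns moves each $\boldsymbol c_n$, $n\in J$, freely in $U_n$. Hence condition (3) holds for generic $\Xi$.

In both cases $\mathscr V^\circ\subseteq\mathscr V+E^J$, so every load increases by at most $Kh$, while $p$ is unchanged. Since $2K^4-Kh\geqslant\beta$, Theorem 2.10 applies to $\mathscr V^\circ$. Lemma A.1 gives $T_{\rm loc}\leqslant\lceil p/K\rceil$.

Finally, Lemma A.3 shows that a proper nonzero subspace of dimension $w$ has

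$$\ell(W)\leqslant\frac{pw}K-w\Big(\frac NK-2KL\Big).$$

The two sufficient conditions on $N$ follow. ∎

*Proof of Theorem 3.4.* We use the set $P$ and the split configuration of Lemma A.2. The lower bounds follow from (A.2) and $T_{\rm loc}\geqslant\tau$. For (i), take $W=E$ and $W=\operatorname{span}\{\boldsymbol m_r\}$. For (ii), take $W=\operatorname{span}\{\boldsymbol m_r:r\in I\}$. Now let $T$ be the stated value. By Lemma A.1, it suffices to show that the conditions (2.3) of the split configuration are independent.

(i) The $KR$ conditions $\boldsymbol f(z_n)=0$, $n\in P$, are independent. They say that $\boldsymbol f=\boldsymbol g\prod_{n\in P}(x-z_n)$ with $\deg\boldsymbol g<T':=T-R$. Source $r$ then imposes $2L_r-1$ conditions: $\boldsymbol m_r\cdot\boldsymbol g$ must vanish at its pole in $P$, and doubly at its other poles.

We begin with a different system. Arrange $T'$ distinct points in a cycle. Going around the cycle, assign the next $2L_r-1$ points to source $r$, as in McNaughton's scheduling rule [11]. No source receives a point twice, since $2L_r-1\leqslant T'$. No point is assigned more than $K$ times, since $2N-R\leqslant KT'$. Require $\boldsymbol m_r\cdot\boldsymbol g$ to vanish at the points assigned to $r$. These conditions are independent, because any set of at most $K$ columns of $M$ is independent.

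We now restore the original conditions one source at a time. Let $\mathscr G$ be the space of polynomials $\boldsymbol m_r\cdot\boldsymbol g$, where $\boldsymbol g$ satisfies the current conditions of all other sources. Independence of the current system gives $\dim\mathscr G\geqslant2L_r-1$. On a space of polynomials of dimension at least $e$, vanishing to order $e$ at a generic point imposes $e$ independent conditions, since $e$ independent polynomials have a nonzero Wronskian. Applying this at each pole of source $r$ in turn shows that the replacement preserves independence.

(ii) Give source $r$ the capacity $\kappa_r=T-R+1-L_r$. By the choice of $T$, we have $\sum_{r\in I}\kappa_r\geqslant N_I$ for every $I$. Hall's theorem then assigns each pole $n$ to a source $r(n)\in S_n$ without exceeding any capacity. Since independence is an open condition, we may specialize $\boldsymbol c_n\in U_n$ to $\boldsymbol m_{r(n)}$.

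Extend the columns of $M$ to a basis $\boldsymbol m_1,\dots,\boldsymbol m_K$ of $E$. The conditions now separate into Hermite conditions on the scalar polynomials $\boldsymbol m_r\cdot\boldsymbol f$. For $r\leqslant R$ there are at most $R+(L_r-1)+\kappa_r=T$ of them, and for $r>R$ there are $R\leqslant T$. They are therefore independent. ∎

*Proof of Theorem 3.5.* Formula (A.2) with $W=E$ gives $p=p_0$. Only finitely many patterns compete, so we may assume that the parameters of the true instance are algebraically independent over $\mathbb Q$. The field $\mathbb Q(\boldsymbol z,C)$ then has transcendence degree $p$.

Let $(M',\Xi',\boldsymbol z')$ be a competitor. Since $p(X')\leqslant p_0(X')\leqslant p$, it reproduces the whole signal. Rescale its sources so that each column of $M'$ has an entry equal to one. (A zero column can first be replaced by a unit vector, with the corresponding row of $\Xi'$ set to zero.)

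Every $z_n$ occurs among the poles $z'_k$, and $\boldsymbol c_n$ is the sum of the corresponding columns of $C'=M'\Xi'$. The remaining $p_0(X')\leqslant p$ parameters of the competitor thus generate a field that contains $\mathbb Q(\boldsymbol z,C)$. They must be algebraically independent. In particular, the $z'_k$ are distinct and the $\boldsymbol c'_k$ are nonzero, so that $\boldsymbol z'=\boldsymbol z$ and $C'=C$ after reordering. Moreover, any set of at most $K$ columns of $M'$ is independent. Each $\boldsymbol c_n$ is generic in $U'_n$ over the field generated by $M'$ and the other columns of $C$.

Let $n$ and $k$ be two private poles of source $r$. The vectors $\boldsymbol c_n$ and $\boldsymbol c_k$ are proportional, which forces $U'_n=\operatorname{span}\{\boldsymbol c_k\}=\operatorname{span}\{\boldsymbol m_r\}$. Hence $\boldsymbol m_r$ is proportional to a column of $M'$, which we number $r$.

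For an arbitrary $n$, the vector $\boldsymbol c_n$ now lies in $\operatorname{span}\{\boldsymbol m'_r:r\in S_n\}$. By genericity, so does all of $U'_n$. Since $\#S_n+1\leqslant K$, this gives $S'_n\subseteq S_n$. As $X'$ has no zero row, it has no further sources. The columns of $M$ indexed by $S_n$ are independent, so $\Xi'$ and $\Xi$ agree up to the scaling of their rows. ∎

## 4. Conclusions and future work

The duration needed to identify a generic mixture of sums of exponentials is governed by the most heavily loaded subspace of the sensor space. This holds for every pattern of pole sharing, with an error that depends only on the number of sensors. When no source dominates, the parameter count is correct to within one sample. The sparsity of $\Xi$ therefore helps to identify the poles as well as the mixing matrix.

We have not decided in general whether $T^*$ equals $T_{\rm loc}$ or $T_{\rm loc}+1$, nor whether the additive term in Corollary 2.9 must grow with $K$. Our results also assume exact data. The main practical question is to find a stable algorithm for $T<N+N/K$, where the poles and the sparse factorization have to be computed together.

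## Appendix A. Supporting technical results

### A.1. Degenerations of a configuration

For a configuration and a set $J$ of poles, define

$$\mathscr V[J]=\{\Delta_J:\Delta\in\mathscr V\}\oplus\{\Delta\in\mathscr V:\Delta_J=0\}. \tag{A.1}$$

With the same $\boldsymbol c_n$ and $e_n$, this is again a configuration, and it has the same value of $p$.

**Lemma A.1.** *Replacing $\mathscr V$ by $\mathscr V[J]$ does not decrease $\delta_T$.*

*Proof.* Choose a basis of $\mathscr V$ consisting of a basis of the second summand in (A.1) and lifts of a basis of the first. Replace $d_n$ by $d_n/\varepsilon$ for $n\in J$. Multiply the lifts, and the variables $a_{nj}$ with $n\in J$, by $\varepsilon$. As $\varepsilon\to0$, the matrix of (2.1) tends to the corresponding matrix for $\mathscr V[J]$. Rank cannot increase in the limit. ∎

**Lemma A.2.** *Suppose that every source has a private pole, and let $P$ consist of one such pole for each source. For generic $(M,\Xi)$, we have $\mathscr V[P]=E^P\oplus\prod_{n\notin P}U_n$. Both $\mathscr V$ and $\mathscr V[P]$ give the loads*

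$$\ell(W)=R\dim W+\sum_{n\notin P}\dim(U_n\cap W)+\#\{n:\boldsymbol c_n\in W\}. \tag{A.2}$$

*Proof.* Write $\Delta\in\mathscr V$ as $\dot M\,\Xi$ plus an element of $\prod_nU_n$. If $\Delta_P=0$, then the $r$th column of $\dot M$ is a multiple of $\boldsymbol m_r$ for every $r$, so $\Delta_n\in U_n$ for all $n$. The kernel of $\Delta\mapsto\Delta_P$ on $\mathscr V\cap W^N$ is therefore $\prod_{n\notin P}(U_n\cap W)$. Its image is $W^P$, as one sees by taking the columns of $\dot M$ in $W$. Both assertions follow. ∎

### A.2. Loads of generic mixtures

**Lemma A.3.** *For every pattern and generic $(M,\Xi)$, every subspace $W$ of dimension $0<w<K$ satisfies*

$$\ell(W)\leqslant\frac wK(p-N)+2w(K-w)L.$$

*Proof.* We may take the entries of $M$ and the nonzero entries of $\Xi$ to be algebraically independent over $\mathbb Q$. Keep $\Xi$ fixed, and write $\mathscr V(M)$ for the space (3.1).

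For a fixed $W$, the dimension of $\mathscr V(\tilde M)\cap W^N$ is constant for generic $\tilde M$. Since $\mathscr V(G\tilde M)=G\,\mathscr V(\tilde M)$ for invertible $G$, this constant depends only on $w$. Call it $\eta(w)$. Let $W_1$ and $W_2$ have dimension $w$ and meet in dimension $w-1$. The spaces $\mathscr V(\tilde M)\cap W_i^N$ meet in $\mathscr V(\tilde M)\cap(W_1\cap W_2)^N$, and their sum lies in $\mathscr V(\tilde M)\cap(W_1+W_2)^N$. Hence $2\eta(w)\leqslant\eta(w-1)+\eta(w+1)$. As $\eta(0)=0$ and $\eta(K)=p-N$, we obtain $\eta(w)\leqslant(w/K)(p-N)$.

Now let $W$ be arbitrary, so that it may depend on $M$. Let $F$ be the field generated over $\mathbb Q$ by $\Xi$ and the at most $w(K-w)$ free entries of the reduced echelon basis of $W$. The transcendence degree of $F(M)$ over $F$ is at least $KR-w(K-w)$. Call source $r$ *good* if the entries of $\boldsymbol m_r$ are algebraically independent over $F(\boldsymbol m_1,\dots,\boldsymbol m_{r-1})$, and *bad* otherwise. At most $w(K-w)$ sources are bad, and the entries of the good columns are jointly independent over $F$.

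Replace the bad columns to obtain a matrix $\tilde M$ whose entries are independent over $F$. In (3.1), only $L_r$ generators depend on $\boldsymbol m_r$. Hence $\mathscr V(M)\cap\mathscr V(\tilde M)$ has codimension at most $w(K-w)L$ in $\mathscr V(M)$, and

$$\dim(\mathscr V(M)\cap W^N)\leqslant\eta(w)+w(K-w)L.$$

If all sources in $S_n$ are good, the entries of $\boldsymbol c_n$ are independent over $F$, so $\boldsymbol c_n\notin W$. Thus at most $w(K-w)L$ of the vectors $\boldsymbol c_n$ lie in $W$. Adding the two bounds proves the lemma. ∎

## Appendix B. Illustrative examples

**Example B.1.** Consider the pattern of [8, Example 3.2], with $K=4$, $R=5$, and $N=10$. With indices taken modulo 5, sources $r$ and $r+1$ share a pole $z_r$, and source $r$ has one private pole $\zeta_r$. Here $p=40$. We show that $T^*=11$.

Take $T=10$ in the split configuration of Lemma A.2, and specialize the amplitude at $z_r$ to $\boldsymbol m_r$. A member of $\Lambda_{10}$ has the form $\boldsymbol g\prod_r(x-\zeta_r)$ with $\deg\boldsymbol g\leqslant4$. Each $\boldsymbol m_r\cdot\boldsymbol g$ must be a scalar multiple of

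$$q_r=(x-z_r)^2(x-z_{r-1})(x-\zeta_r).$$

The five columns of $M$ satisfy a linear relation with no zero coefficient. Hence $\boldsymbol g=0$ provided that the $q_r$ are linearly independent.

To check this, take $z_r=\omega^r$ and $\zeta_r=\varepsilon\omega^r$, with $\omega=e^{2\pi i/5}$. Then $q_r(x)$ is proportional to $q_0(\omega^{-r}x)$. For small $\varepsilon\neq0$, all five coefficients of $q_0$ are nonzero, so the $q_r$ are independent. Thus $\lambda_{10}=\delta_{10}=0$ and $T_{\rm loc}=10$.

Records of length ten therefore fill a dense subset of $\mathbb C^{4\times10}$. By Theorem 3.4(i), so do the records of eight sources with one pole each, a pattern that also has $p=40$. A generic record of length ten thus has a second explanation with only eight poles. Theorem 3.2 now gives $T^*=11$.

This pattern has only one private pole per source, but the conclusion of Theorem 3.5 still holds. As in the proof of that theorem, a competitor has algebraically independent parameters and satisfies $C'=C$. The amplitudes at $\zeta_r$, $\zeta_{r+1}$, and $z_r$ are pairwise independent and lie in the plane spanned by $\boldsymbol m_r$ and $\boldsymbol m_{r+1}$. By genericity, the competitor's spaces $U'_n$ at these three poles lie in that plane. Intersecting two consecutive planes shows that its space at $\zeta_r$ is $\operatorname{span}\{\boldsymbol m_r\}$. The rest of the proof is unchanged.

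**Example B.2.** Let $R>K$. Suppose that for $1\leqslant m\leqslant K-1$, each set of $m$ sources occurs exactly $\nu_m$ times among the $S_n$, with $\nu_1\geqslant2$. We show that $T_{\rm loc}=\lceil p_0/K\rceil$ whenever

$$N\Big(\frac1K-\frac1R\Big)\geqslant1+\binom K2. \tag{B.1}$$

Let $W$ have dimension $0<w<K$. The average of $\dim(W\cap\operatorname{span}\{\boldsymbol m_r:r\in S\})$ over all sets $S$ of size $m$ is convex in $m$ for $0\leqslant m\leqslant K$, by the dimension inequality used in Lemma A.3. It equals $0$ at $m=0$ and $w$ at $m=K$, so it is at most $mw/K$. The first two terms of (A.2) therefore sum to at most $(w/K)(p-N)$.

Next, list the vectors $\boldsymbol c_n$ that lie in $W$. All but at most $w$ of them lie in the span of the earlier ones, and for those $U_n\subseteq W$ by genericity. Since $W$ contains at most $w$ columns of $M$, at most $\sum_m\nu_m\binom wm\leqslant wN/R$ poles have $U_n\subseteq W$. Hence

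$$\ell(W)\leqslant\frac{pw}K-w\Big(\frac NK-\frac NR-1\Big),$$

and (B.1) implies assumption (II) of Theorem 3.3.

For instance, take $K=4$, $R=8$, $\nu_1=\nu_2=2$, and $\nu_3=0$. Then $N=72$, $L_r=16$, and $p=224$. By Theorems 3.2 and 3.5, the eight sources are generically determined by 57 samples, and they are not determined by 55.

## References

[1] B. Ådlandsvik, *Joins and higher secant varieties*, Math. Scand., 61 (1987), pp. 213–222.

[2] A. Casarotti and M. Mella, *From non-defectivity to identifiability*, J. Eur. Math. Soc., 25 (2023), pp. 913–931.

[3] L. Chiantini and C. Ciliberto, *Weakly defective varieties*, Trans. Amer. Math. Soc., 354 (2002), pp. 151–178.

[4] L. De Lathauwer, *Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1451–1474.

[5] O. Debals, M. Van Barel, and L. De Lathauwer, *Löwner-based blind signal separation of rational functions with applications*, IEEE Trans. Signal Process., 64 (2016), pp. 1909–1918.

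[6] I. Domanov and L. De Lathauwer, *Generic uniqueness of a structured matrix factorization and applications in blind source separation*, IEEE J. Sel. Topics Signal Process., 10 (2016), pp. 701–711.

[7] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803.

[8] N. Govindarajan, E. N. Epperly, and L. De Lathauwer, *$(L_r,L_r,1)$-decompositions, sparse component analysis, and the blind source separation problem*, manuscript, 2021.

[9] A. Landesman and D. Litt, *Geometric local systems on very general curves and isomonodromy*, arXiv:2202.00039.

[10] M. Levi, J. Mosheiff, and N. Shagrithaya, *Random Reed–Solomon codes and random linear codes are locally equivalent*, arXiv:2406.02238.

[11] R. McNaughton, *Scheduling with deadlines and loss functions*, Management Sci., 6 (1959), pp. 1–12.

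[12] M. Wax and I. Ziskind, *On unique localization of multiple sources by passive sensor arrays*, IEEE Trans. Acoust. Speech Signal Process., 37 (1989), pp. 996–1000.
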